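\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,float}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D_n}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Asymptotic uniformity of best-response digraphs\\ in random bimatrix games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random $n\times n$ game with i.i.d.\ continuous payoffs, all best-response digraphs are equally likely. Dependence between the two players' payoffs changes the number of pure Nash equilibria. We ask whether it changes anything else. Let the payoff pairs be i.i.d.\ over the cells and Gaussian with fixed correlation $\rho$. We show that the total variation distance between the digraph and a uniform digraph with the same number of equilibria tends to $0$ if $\rho\le 1/2$ and to $1$ if $\rho>1/2$, and we find its limit in the critical window. This is the first of infinitely many thresholds. For $k\ge1$, condition also on the counts of connected patterns with at most $k$ non-equilibrium arcs, and on a logarithmic bound for the in-degrees. The digraph is then asymptotically uniform if $\rho<(2k+1)/(2k+3)$, and far from uniform if $(2k+1)/(2k+3)<\rho<1$. The uniformity results extend to all joint laws with continuous marginals, under a bound on one joint tail probability. The proofs use a cluster expansion for the probability of an individual digraph.
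\end{abstract}

\section{Introduction}

The best-response digraph of a two-player game joins each strategy to the opponent's best reply. It determines the pure Nash equilibria, the best-response cycles, their basins of attraction, and the time needed to reach them.

Karelas, Lugosi and Zhang \cite{KLZ} recently described the cycles of this digraph in five classes of random games. Their summary \cite[Table 2]{KLZ} contains a coincidence: independent, antisymmetric and zero-sum games share a single column. A large zero-sum game almost never has a pure equilibrium, yet by all their other measures it behaves like an independent game.

This suggests a question. \emph{Is the number of pure equilibria the only trace that dependence between the payoffs leaves in the digraph? If not, what else has to be counted?} We study this for the whole digraph, in total variation. For Gaussian payoffs, the number of equilibria is the only trace all the way from zero-sum games up to correlation $1/2$, where there are already $n^{2/3+o(1)}$ equilibria. Beyond that point, larger patterns become necessary one size at a time.

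\subsection{Dependent payoffs and the census of a digraph}

Let $\bm A=(a_{ij})$ and $\bm B=(b_{ij})$ be the $n\times n$ payoff matrices. The digraph $\D$ has \emph{rows} $r_1,\dots,r_n$ and \emph{columns} $c_1,\dots,c_n$ as vertices. It has the arc $r_i\to c_j$ when $b_{ij}$ is the largest entry in row $i$ of $\bm B$, and the arc $c_j\to r_i$ when $a_{ij}$ is the largest entry in column $j$ of $\bm A$.

Except in Theorem \ref{thm:anti}, the pairs $(a_{ij},b_{ij})$ are i.i.d.\ with continuous marginal distribution functions $F_a,F_b$. Their joint law is arbitrary and may depend on $n$. Put
\[
U_{ij}=1-F_a(a_{ij}),\qquad V_{ij}=1-F_b(b_{ij}),
\]
and let $\mu$ be the law of $(U,V)=(U_{11},V_{11})$. Its marginals are uniform on $[0,1]$, and best responses are now minima. The \emph{height} of $c_j$ is $\min_iU_{ij}$, and that of $r_i$ is $\min_jV_{ij}$.

Let $\Omega_n$ be the set of the $n^{2n}$ bipartite digraphs on these vertices in which every out-degree is one. When $\bm A$ and $\bm B$ are independent, $\D$ is uniform on $\Omega_n$. An \emph{equilibrium} of $D\in\Omega_n$ is a $2$-cycle, and $N=N(D)$ is the number of equilibria. An arc is \emph{ordinary} if it is not on a $2$-cycle. We call $D$ \emph{tame} if all its in-degrees are at most $\log n$.

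\begin{definition}
The \emph{pattern} $H$ of a nonempty set $F$ of ordinary arcs is the digraph formed by $F$ and the equilibria that $F$ touches, up to relabelling of rows and of columns. Its size is $|H|=|F|$, and $\ell(H)$ is its number of weak components. Let $N_H(D)$ be the number of sets in $D$ with pattern $H$.

The \emph{$k$-census} of $D$ consists of $N(D)$ and the numbers $N_H(D)$ for connected $H$ with $|H|\le k$. Two digraphs are \emph{$k$-equivalent} if they have the same $k$-census and, when $k\ge1$, both or neither are tame. Let $\D^{(k)}$ be a uniform member of the $k$-equivalence class of $\D$, and set
\[
\Delta_k=d_{\mathrm{TV}}\bigl(\D,\D^{(k)}\bigr),
\]
the total variation distance between the two laws.
\end{definition}

Thus $\Delta_0\to0$ says that, given its number of equilibria, $\D$ cannot be told apart from the digraph of an independent game with that many equilibria. The $1$-census amounts to $(N,I,I')$, where $I$ and $I'$ count the ordinary arcs entering equilibrium columns and equilibrium rows. Tameness holds with high probability. We include it so that the uniform law cannot realize a census by means of a few very large stars.

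\subsection{Overview of results and related work}

Table \ref{tab} lists the results for Gaussian games, where $(a_{ij},b_{ij})$ is bivariate normal with correlation $\rho$. The values $\rho=-1,0,1$ give zero-sum, independent and common-interest games.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lccc@{}}
\toprule
Census & $\Delta_k\to0$ & $\Delta_k\to1$ & Reference\\
\midrule
$k=0$: $N$ & $\rho\le\frac12$ & $\frac12<\rho\le1$ & Theorem \ref{thm:half}\\
$k=1$: $(N,I,I')$ & $\rho<\frac35$ & $\frac35<\rho<1$ & Theorem \ref{thm:stairs}\\
any fixed $k\ge1$ & $\rho<\frac{2k+1}{2k+3}$ & $\frac{2k+1}{2k+3}<\rho<1$ & Theorem \ref{thm:stairs}\\
\bottomrule
\end{tabular}
\caption{Gaussian games with fixed correlation $\rho$, as $n\to\infty$.}
\label{tab}
\end{table}

For a general law, our sufficient conditions involve only
\begin{equation}\label{eq:q}
q=n\bigl(\P(U\le t,\,V\le t)+t^2\bigr),\qquad\text{where}\quad t=\frac{6\log n}{n}.
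\end{equation}
We show that $\Delta_0\to0$ if $nq^3\to0$ (Theorem \ref{thm:zero}). For $k\ge1$, we show that $\Delta_k\to0$ if $q\le n^{-\delta}$ for some fixed $\delta>1/(2k+2)$ (Theorem \ref{thm:suff}). No density is required. Section \ref{sec:classes} returns to the coincidence in \cite{KLZ} and shows that it holds for the entire digraph.

The thresholds have a simple explanation. With $p=\E N/n$, a connected pattern of size $j$ contributes about $p^j$ to the log-probability of a digraph. Its count fluctuates by about $\sqrt n$, so it matters once $np^{2j}$ is large. Size one is exceptional, because $N$ fixes the total number of ordinary arcs. Only $I$ and $I'$ can vary, by about $\sqrt{np}$, and the criterion becomes $np^3$. In Gaussian games with $0<\rho<1$ we have $p=n^{-(1-\rho)/(1+\rho)+o(1)}$.

\medskip\noindent\textbf{Independent and zero-sum games.}
The uniform law on $\Omega_n$ is the random bipartite mapping of Jaworski \cite{J}, and under it $N$ is asymptotically Poisson with mean $1$ \cite{Po}. The closest work to ours is \cite{KLZ}, which gives limit laws for short cycles, the expected number of cycles, and the order of the longest one. Lemma \ref{lem:rep} extends the integral used in \cite[Section 6]{KLZ}, for one cycle of a zero-sum game, to a whole digraph and an arbitrary $\mu$.

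\medskip\noindent\textbf{Correlated payoffs.}
Rinott and Scarsini \cite{RS} showed that $N$ vanishes or diverges according to the sign of the dependence. Pangallo, Heinrich and Farmer \cite{PHF} treated best-response configurations exactly at $\rho=0$, using uniformity, and by simulation for other $\rho$. Mimun, Quattropani and Scarsini \cite{MQS} studied $N$ and the convergence of the dynamics when the two payoffs agree with a given probability. We know of no earlier approximation of the law of the whole digraph in these models.

\medskip\noindent\textbf{Methods.}
We combine the polymer method of Gruber and Kunz \cite{GK} with Barvinok's truncation of the logarithm of a zero-free polynomial \cite{B}. Expressing the resulting coefficients through small subgraph counts follows Patel and Regts \cite{PR}. An infinite sequence of thresholds for approximation in total variation also arises for Wishart matrices, in the work of Ch\'etelat and Wells \cite{CW}.

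\subsection{Probabilistic tools and asymptotic notation}

Throughout, $n$ is large. The notation $\tO$ hides a fixed power of $\log n$, ``whp'' means with probability tending to one, and $\Phi$ is the standard normal distribution function. Implied constants may depend on fixed parameters such as $k,K,\delta,\rho$, but not on the digraph.

Each player's best responses are i.i.d.\ and uniform, whatever $\mu$ is. So every in-degree of $\D$ is $\mathrm{Bin}(n,1/n)$, and
\begin{equation}\label{eq:good}
\P(\D\text{ is not tame, or some height exceeds }t)\le \frac{2n}{\lceil\log n\rceil!}+2n(1-t)^n=O(n^{-5}).
\end{equation}
Write $P(D)=\P(\D=D)$. The law of $\D^{(k)}$ is obtained by averaging $P$ over equivalence classes, and averaging contracts the $\ell^1$ norm. Hence
\begin{equation}\label{eq:contract}
\Delta_k\le\|P-Q\|_1\quad\text{for every $Q$ that is constant on $k$-equivalence classes.}
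\end{equation}

Call $\varphi:\Omega_n\to\mathbb R$ \emph{$L$-Lipschitz} if $|\varphi(D)-\varphi(D')|\le Ld$ whenever $D,D'$ are tame and differ in the arcs leaving $d$ vertices.

\begin{lemma}\label{lem:counts}
Let $H$ be a fixed pattern, not necessarily connected.
\begin{enumerate}
\item $N_H$ is determined by the $|H|$-census.
\item $N_H$ is $\tO(n^{\ell(H)-1})$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is Kocay's counting argument \cite{K}. Let $H_1,\dots,H_\ell$ be the components of $H$. The product $\prod_iN_{H_i}$ counts tuples of arc sets. Sorting these by the pattern of their union expresses it as a positive multiple of $N_H$, plus a fixed linear combination of counts of patterns with fewer components and no larger size. Induct on $\ell$.

For the second part, a set with pattern $H$ in $D$ keeps that pattern in $D'$, unless it touches one of the $d$ vertices or one of their in-neighbours. There are at most $d(1+\log n)$ such vertices. In a tame digraph, each is touched by $\tO(n^{\ell-1})$ sets with pattern $H$.
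\end{proof}

We use two standard inequalities for a function $Y$ of independent variables \cite[Theorems 3.1 and 6.2]{BLM}. The Efron--Stein inequality states that $\Var Y\le\sum_i\E(Y-Y^{(i)})_+^2$, where $Y^{(i)}$ is obtained by resampling the $i$th variable. The bounded differences inequality states that $\P(|Y-\E Y|\ge s)\le2e^{-2s^2/(nc^2)}$ if there are $n$ variables and each affects $Y$ by at most $c$. We apply the latter through the usual Lipschitz extension.

\begin{lemma}\label{lem:conc}
If $\varphi$ is $L$-Lipschitz, there is a random variable $W\in[\min\varphi,\max\varphi]$ that equals $\varphi(\D)$ whenever $\D$ is tame, and satisfies
\[
\P(|W-\E W|\ge s)\le2\exp\Bigl(-\frac{2s^2}{9nL^2\log^2n}\Bigr).
\]
\end{lemma}

\begin{proof}
The $n$ rows of the bimatrix are independent. Suppose two bimatrices $\omega,\omega'$ with tame digraphs differ in $d=d(\omega,\omega')$ rows. If the arc of a column changes, its old or new head is one of these rows. So at most $d(1+2\log n)\le3d\log n$ arcs change. Define
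\[
W(\omega)=\min\Bigl\{\max\varphi,\ \min_{\omega'}\bigl(\varphi(\omega')+3L\,d(\omega,\omega')\log n\bigr)\Bigr\},
\]
where $\omega'$ ranges over bimatrices with tame digraphs. Then $W$ agrees with $\varphi$ on those bimatrices, and each row affects it by at most $3L\log n$.
\end{proof}

\section{Random games with dependent payoffs}

In this section $\mu$ is arbitrary. We first estimate the probability of a given digraph, and then decide which terms of the estimate matter.

Let $g(x\mid y)=\P(U\le x\mid V=y)$ and $g'(y\mid x)=\P(V\le y\mid U=x)$ be regular conditional distribution functions. The value of $U$ in the cell selected by a row has the continuous distribution function
\[
h(x)=\int_0^1g(x\mid y)\,n(1-y)^{n-1}\,dy .
\]
That cell is an equilibrium when this value is below the other $n-1$ values in its column. Let $X$ be the minimum of $n-1$ independent uniform variables. We set
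\begin{equation}\label{eq:param}
p=\frac{\E N}{n}=\E h(X),\qquad\theta=p-\frac{\E h(X)^2}{2p},\qquad\sigma^2=np\,(\theta^2+\theta'^2),
\end{equation}
where $\theta'$ is defined like $\theta$ with $U$ and $V$ exchanged. The probability measure
\[
\mu_*(dx,dy)=\frac np(1-x)^{n-1}(1-y)^{n-1}\mu(dx,dy)
\]
has first marginal $(1-x)^{n-1}dh(x)/p$. Using also $(1-t)^n\le n^{-6}$, we get
\begin{equation}\label{eq:mustar}
\int h(x)\,d\mu_*=\frac{\E h(X)^2}{2p},\qquad\mu_*([0,t]^2)\ge1-\frac{2n^{-6}}{p}.
\end{equation}
The same truncation gives $p\le q$ and $h(t)\le q$. Since $\E h(X)^2\le h(t)p+\P(X>t)$, we have $|\theta|,|\theta'|\le q$ when $p\ge n^{-2}$. They are always at most $1$, so
\begin{equation}\label{eq:sigmabound}
\sigma^2\le2nq^3+2/n .
\end{equation}

\subsection{The probability of a digraph}

Let $P_*(D)$ be the probability that $\D=D$ and all heights are at most $t$. By \eqref{eq:good}, $\|P-P_*\|_1\to0$.

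Fix $D$ with $m$ equilibria. A \emph{site} is an equilibrium, or a vertex outside the equilibria. Give the columns and rows auxiliary heights $x_j$ and $y_i$, independently for different sites, as follows. A vertex outside the equilibria gets the law $\nu$ on $[0,t]$ with density proportional to $(1-x)^n$. The pair $(x_j,y_i)$ of an equilibrium gets the law $\mu_*$ conditioned on $[0,t]^2$. (If this square is a null set, then $P_*(D)=0$ for $m\ge1$, and only $m=0$ needs to be considered.)

There are two kinds of \emph{bonds}: every cell $(i,j)$ that is not an equilibrium, and every ordinary arc. Each joins the site of its row to the site of its column. With $S(x,y)=\P(U>x,V>y)$, define
\begin{gather*}
1+\xi_{(i,j)}=\frac{S(x_j,y_i)}{(1-x_j)(1-y_i)},\\
1+\xi_{r_i\to c_j}=\frac{1-g(x_j\mid y_i)}{S(x_j,y_i)},\qquad
1+\xi_{c_j\to r_i}=\frac{1-g'(y_i\mid x_j)}{S(x_j,y_i)}.
\end{gather*}
As $1-2t\le S\le1$ on $[0,t]^2$,
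\begin{equation}\label{eq:xi}
|\xi_{r_i\to c_j}+g(x_j\mid y_i)|\le3t,
\end{equation}
and likewise for arcs leaving columns. Put $\eps_b=3q/n$ if $b$ is a cell and $\eps_b=3q$ if $b$ is an arc.

\begin{lemma}\label{lem:rep}
There are numbers $0\le A_m^\circ\le n^{-2(n-m)}$ such that
\[
P_*(D)=A_m^\circ\;\E\prod_b(1+\xi_b).
\]
For every set $B$ of bonds,
\begin{equation}\label{eq:moment}
\E\prod_{b\in B}|\xi_b|\le\prod_{b\in B}\eps_b .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
P_*(D)\le n^{-2n}\exp(2m\log n+9qn).
\end{equation}
\end{lemma}

\begin{proof}
We have $\D=D$ when the cell of each arc carries the height of its tail, every other $U_{ij}$ exceeds the height of $c_j$, and every other $V_{ij}$ exceeds the height of $r_i$. By independence, $P_*(D)$ is the integral over $[0,t]^{2n}$ of a product with one factor per cell. The factor of $(i,j)$ is
\begin{itemize}
\item $\mu(dx_j,dy_i)$ if it is an equilibrium;
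\item $(1-g(x_j\mid y_i))\,dy_i$ if it carries the ordinary arc $r_i\to c_j$;
\item $(1-g'(y_i\mid x_j))\,dx_j$ if it carries the ordinary arc $c_j\to r_i$;
\item $S(x_j,y_i)$ otherwise.
\end{itemize}
Extracting $(1-x_j)(1-y_i)$ from each non-equilibrium cell gives the formula, with
\[
A^\circ_m=\Bigl(\int_0^t(1-x)^ndx\Bigr)^{2(n-m)}\Bigl(\int_{[0,t]^2}(1-x)^{n-1}(1-y)^{n-1}d\mu\Bigr)^m .
\]

We have $S(x,y)-(1-x)(1-y)=\P(U\le x,V\le y)-xy$, so $|\xi_b|\le3q/n$ for a cell. For an arc $r_i\to c_j$, \eqref{eq:xi} gives $|\xi_b|\le g(t\mid y_i)+3t$. The density of $\nu$ is at most $2n$, so this bound has mean at most $2n\mu([0,t]^2)+3t\le3q$. Arcs leaving columns are treated in the same way. These bounds depend only on the tails, and distinct ordinary arcs have their tails at distinct sites. This proves \eqref{eq:moment}. Finally, $\sum_b\eps_b\le9qn$.
\end{proof}

Below, $\cum$ denotes the joint cumulant.

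\begin{proposition}\label{prop:exp}
Fix $\delta>0$ and an integer $K\ge6/\delta$, and suppose $q\le n^{-\delta}$. There are numbers $A_m\ge0$ and $w_m(H)$ such that every tame $D$ with $m$ equilibria satisfies
\begin{equation}\label{eq:exp}
P_*(D)=A_m\exp\Bigl(\sum_{|H|\le K}w_m(H)N_H(D)+O(1/n)\Bigr).
\end{equation}
Uniformly in $m$,
\begin{equation}\label{eq:w}
w_m(H)=O\bigl(q^{|H|}(q/n)^{\ell(H)-1}\bigr).
\end{equation}
If a set $F$ in such a digraph has connected pattern $H$ with $|H|\le K$, then
\begin{equation}\label{eq:cum}
w_m(H)=\cum(\xi_b:b\in F)+O(q^{|H|+1}).
\end{equation}
\end{proposition}

\begin{proof}
Consider the polynomial $Z(z)=\E\prod_b(1+z\xi_b)$.

\medskip\noindent\textbf{Step 1: a zero-free disc.}
By tameness, the sum of $\eps_b$ over the bonds at any site is at most $\Lambda=7q\log n$. Depth-first search encodes a connected set $B$ of $j$ bonds touching a given site $v$ as a rooted plane tree with $j$ edges labelled by bonds; a bond leading to an already visited site ends in a leaf. There are at most $4^j$ such trees before labelling. Therefore the sum of $\prod_{b\in B}\eps_b$ over these $B$ is at most $(4\Lambda)^j$.

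Let $|z|\le R=1/(24\Lambda)$. For a set $T$ of sites, define $Z_T$ like $Z$, using only the bonds inside $T$. We claim that $|Z_T|\ge\frac12|Z_{T\setminus\{v\}}|>0$ for $v\in T$. Expand the product and separate the component containing $v$:
\[
Z_T=Z_{T\setminus\{v\}}+\sum_Bz^{|B|}\,\E\Bigl[\prod_{b\in B}\xi_b\Bigr]Z_{T\setminus V(B)} .
\]
Here $B$ runs over the connected bond sets inside $T$ that touch $v$, and $V(B)$ is the set of sites of $B$. By induction on $|T|$, we have $|Z_{T\setminus V(B)}|\le2^{|B|}|Z_{T\setminus\{v\}}|$. By \eqref{eq:moment}, the sum has modulus at most
\[
|Z_{T\setminus\{v\}}|\sum_{j\ge1}(8\Lambda|z|)^j\le\tfrac12|Z_{T\setminus\{v\}}| .
\]
The claim follows, so $Z$ has no zero in $|z|\le R$.

\medskip\noindent\textbf{Step 2: truncation.}
Write $Z(z)=\prod_i(1-z/\zeta_i)$. There are at most $n^2+2n$ factors, and $|\zeta_i|>R\ge n^{\delta/2}$. Since $Z$ is real and has no zero on $[0,1]$, we have $Z(1)>0$. Replacing $\log Z(z)$ by its Taylor polynomial of degree $K$ changes its value at $1$ by $O(n^2R^{-K-1})=O(1/n)$.

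Let $a(B)$ be the coefficient of $\prod_{b\in B}z_b$ in the formal series $\log\E\prod_b(1+z_b\xi_b)$, where $B$ is now a multiset. Then
\[
\log Z(1)=\sum_{1\le|B|\le K}a(B)+O(1/n).
\]
Each $a(B)$ is a fixed polynomial in the mixed moments of the variables $\xi_b$, $b\in B$, and $a(B)=O(\prod_{b\in B}\eps_b)$ by \eqref{eq:moment}. It vanishes if $B$ is disconnected, because the generating function restricted to $B$ then factorizes. If $B$ has no repetitions, $a(B)$ is the joint cumulant.

\medskip\noindent\textbf{Step 3: grouping by arcs.}
For a set $F$ of ordinary arcs, let $w(F)$ be the sum of $a(B)$ over the multisets of size at most $K$ whose set of arcs is exactly $F$. This number is determined by $F$ and the set of equilibria, and is invariant under relabelling. So it depends only on $m$ and the pattern $H$ of $F$, and we call it $w_m(H)$. If $H$ cannot occur with $m$ equilibria, put $w_m(H)=0$. With $A_m=A_m^\circ e^{w(\emptyset)}$, we obtain \eqref{eq:exp}.

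Suppose a connected $B$ contributing to $w(F)$ has $j$ distinct cells and touches $i$ sites not touched by $F$. Then $j\ge i+\ell(H)-1$. There are $O(n^i)$ such multisets, and they contribute
\[
O\bigl(n^iq^{|F|}(q/n)^j\bigr)=O\bigl(q^{|F|+i}(q/n)^{j-i}\bigr).
\]
This gives \eqref{eq:w}. Every $B\ne F$ contains a cell or a repeated arc, and so gains at least one factor $q$. This gives \eqref{eq:cum}.
\end{proof}

\subsection{Pattern counts}

The expansion \eqref{eq:exp} involves patterns up to size $K$. The larger ones can be replaced by constants.

\begin{theorem}\label{thm:suff}
Fix $k\ge1$ and $\delta>1/(2k+2)$. If $q\le n^{-\delta}$, then $\Delta_k\to0$. More precisely, there are numbers $A'_m\ge0$ such that
\begin{equation}\label{eq:Q}
Q(D)=A'_m\exp\Bigl(\sum_{|H|\le k}w_m(H)N_H(D)\Bigr)\mathbf 1_{\{D\text{ tame}\}},\qquad m=N(D),
\end{equation}
satisfies $\|P-Q\|_1\to0$.
\end{theorem}

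\begin{proof}
Take $K>k$ in Proposition \ref{prop:exp}. For each of the finitely many $H$ with $k<|H|\le K$, let $W_H$ be the variable that Lemma \ref{lem:conc} assigns to $N_H$. With sums over these $H$, put
\[
A'_m=A_m\exp\Bigl(\sum_Hw_m(H)\,\E W_H\Bigr),\qquad T=\sum_H\max_m|w_m(H)|\cdot|W_H-\E W_H| .
\]
By \eqref{eq:w} and Lemmas \ref{lem:counts} and \ref{lem:conc}, each summand of $T$ has sub-Gaussian tails on the scale $\tO(q^{k+1}\sqrt n)=o(1)$. H\"older's inequality then gives $\E e^T\to1$.

When $\D$ is tame, $Q(\D)$ and $P_*(\D)$ differ by a factor of at most $e^{T+O(1/n)}$. Since $P_*\le P$,
\[
\sum_{D\text{ tame}}|Q(D)-P_*(D)|\le\E\bigl[e^{T+O(1/n)}-1\bigr]\to0 .
\]
Together with \eqref{eq:good}, this shows $\|P-Q\|_1\to0$. By Lemma \ref{lem:counts}, $Q$ is constant on $k$-equivalence classes, and \eqref{eq:contract} finishes the proof.
\end{proof}

\subsection{Pure Nash equilibria}

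We turn to $\Delta_0$. The next lemma shows that $\theta$ is the excess in-degree of an equilibrium column, relative to arcs that choose their heads uniformly.

\begin{lemma}\label{lem:moments}
For every $\mu$,
\[
\E I=np(1-p+\theta)+O(1),\qquad\Var N+\Var I=O\bigl((np+1)\log^3n\bigr).
\]
\end{lemma}

\begin{proof}
Count ordered pairs consisting of an equilibrium row and a second row with the same best response. This gives
\[
\E I=(n-1)\int(1-x)^{n-2}(1-h(x))\,dh(x).
\]
The difference between $(n-1)(1-x)^{n-2}$ and $n(1-x)^{n-1}$ is uniformly bounded. Hence $\E I=np-\frac n2\E h(X)^2+O(1)$, which is the first claim.

Let $Y$ be $N$ or $N+I$; the latter counts all rows whose arc enters an equilibrium column. We apply the Efron--Stein inequality over the cells. Resampling $(i,j)$ can alter only the arcs leaving $r_i$ and $c_j$. It lowers $Y$ only if it alters one of the $2N$ equilibrium arcs or one of the arcs counted by $I$.

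Suppose $\D$ is tame and all heights are at most $t$. The loss in $Y$ is then at most $2\log n$. A given arc can be altered by resampling its own cell. Resampling any other cell in the row or column of its tail alters it with probability at most $t$. By \eqref{eq:good},
\[
\Var Y\le4\log^2n\,(1+nt)\,\E(2N+I)+O(n^4\cdot n^{-5})=O\bigl((np+1)\log^3n\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:zero}
Let $\sigma$ be given by \eqref{eq:param}.
\begin{enumerate}
\item If $q\le n^{-\delta}$ for some fixed $\delta>1/4$, then
\[
\Delta_0=2\Phi(\sigma/2)-1+o(1).
\]
In particular, $nq^3\to0$ implies $\Delta_0\to0$.
\item If $\sigma\ge\log^2n$, then $\Delta_0\to1$, with no assumption on $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be a set of $m$ disjoint $2$-cycles. Let $\Pi_{s,s'}$ be the law under which the arcs of $M$ are present and all other vertices choose their heads independently, with weight $e^s$ on columns of $M$, weight $e^{s'}$ on rows of $M$, and weight $1$ elsewhere. Let $\mathcal A$ be the event that no further $2$-cycle forms. Given that its set of equilibria is $M$, the digraph $\D^{(0)}$ has law $\Pi_{0,0}(\cdot\mid\mathcal A)$. Under $\Pi_{0,0}$, the variables $I$ and $I'$ are independent and $\mathrm{Bin}(n-m,m/n)$.

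\medskip\noindent\textbf{Part 1.}
By Theorem \ref{thm:suff} with $k=1$, we may replace $P$ by the normalization of $Q$, changing $\Delta_0$ by $o(1)$. Each side emits $n-m$ ordinary arcs. So, given $M$, the measure $Q$ is proportional to $\exp(\theta_mI+\theta_m'I')$ on tame digraphs. Here $\theta_m$ is the value of $w_m$ on an arc entering an equilibrium column, minus its value on an arc entering another column. The number $\theta'_m$ is defined likewise for rows, and both are $O(q)$.

Thus $Q$ given $M$ is $\Pi_{\theta_m,\theta_m'}$ conditioned on $\mathcal A$ and on tameness. By symmetry, $M$ is uniform given $m$. Since $\E N\le nq\le n^{3/4}$, it suffices to consider $m\le n^{4/5}$.

Under both $\Pi_{0,0}$ and $\Pi_{\theta_m,\theta'_m}$, whp the digraph is tame and $I+I'\le n^{9/10}$. Condition on the arcs entering $M$, subject to the latter bound, and then reveal the arcs of the remaining rows. The probability of $\mathcal A$ becomes $\prod_j(1-d_j/(n-m))$, where $j$ runs over the remaining columns and $d_j$ is the in-degree of $c_j$. Whp $\sum_jd_j=(1+o(1))n$ and $\max_jd_j\le\log n$, so the product is $e^{-1}+o(1)$.

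Consequently, tameness can be dropped, and conditioning on $\mathcal A$ changes the law of $(I,I')$ by $o(1)$ in total variation. The likelihood ratio of $\Pi_{\theta_m,\theta'_m}(\cdot\mid\mathcal A)$ to $\Pi_{0,0}(\cdot\mid\mathcal A)$ is a function of $(I,I')$. Up to $o(1)$, their distance is therefore the distance between the pair of binomials and its exponential tilt. Uniformly in $m\le n^{4/5}$, this equals
\[
2\Phi(\sigma_m/2)-1+o(1),\qquad\text{where}\quad\sigma_m^2=m(\theta_m^2+\theta_m'^2).
\]
To see this, pass to a subsequence on which $\sigma_m\to s\in[0,\infty]$. If $s<\infty$, the log-likelihood ratio converges under $\Pi_{0,0}$ to $\mathcal N(-s^2/2,s^2)$, by the central limit theorem. If $s=\infty$, Chebyshev's inequality separates the two laws.

It remains to show that $\sigma_N-\sigma\to0$ in probability. If $p<n^{-2}$, then $\sigma\to0$ and $N=0$ whp. Suppose $p\ge n^{-2}$. The law $\nu$ is within $O(1/n)$ in total variation of the law of the minimum of $n$ uniforms, and also of the law of $X$. Use \eqref{eq:cum}, \eqref{eq:xi} and \eqref{eq:mustar}. Up to $O(q^2+t)$, the weight of an arc entering an equilibrium column is $-\E h(X)^2/(2p)$, and that of an arc entering another column is $-p$. So $\theta_m=\theta+O(q^2+t)$ for $m\ge1$, and similarly for $\theta'_m$. Hence
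\[
|\sigma_N-\sigma|\le O(q^2+t)\sqrt n+O(q)\,\bigl|\sqrt N-\sqrt{np}\bigr| .
\]
The first term tends to zero since $\delta>1/4$, and the second does so in probability by Lemma \ref{lem:moments}. The last assertion of Part 1 follows from \eqref{eq:sigmabound}.

\medskip\noindent\textbf{Part 2.}
We may assume $|\theta|\ge|\theta'|$, so that $|\theta|\sqrt{np}\ge\log^2n/\sqrt2$ and $np\to\infty$. Let $J=I-N(1-N/n)$. By Lemma \ref{lem:moments},
\[
J(\D)=np\theta+O_{\P}\bigl(\sqrt{np}\,\log^{3/2}n\bigr)
\]
and $N/(np)$ is bounded in probability. So $|J|>\sqrt N\log n$ whp for $\D$.

Under $\Pi_{0,0}$, the variable $I-m(1-m/n)$ has mean zero and variance at most $m$. Given the arcs of the rows, $\mathcal A$ has probability $\prod_j(1-d_j/n)$, over the columns outside $M$. This is at least $e^{-2}$ when all $d_j\le n/2$, so $\Pi_{0,0}(\mathcal A)\ge e^{-2}-o(1)$ uniformly in $m$. By Chebyshev's inequality, $|J|\le\sqrt N\log n$ whp for $\D^{(0)}$.
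\end{proof}

\section{Random Gaussian games}

In this section $(a_{ij},b_{ij})$ is standard bivariate normal with correlation $\rho$. For $\rho\le0$, Slepian's inequality gives $\P(U\le t,V\le t)\le t^2$, so $q=\tO(1/n)$. For $0<\rho<1$, put
\[
\gamma=\frac1{1+\rho},\qquad u(y)=\frac{y^{\gamma-1}}{\Gamma(\gamma)},\qquad v(x)=\frac{x^\gamma}{\Gamma(1+\gamma)},\qquad\kappa=1-\frac{\Gamma(1+2\gamma)}{2\,\Gamma(1+\gamma)^2}.
\]
The ratio $\Gamma(1+2\gamma)/\Gamma(1+\gamma)^2$ increases strictly from $1$ to $2$ on $[0,1]$, by log-convexity of $\Gamma$. Hence $0<\kappa<1/2$. Writing $\langle\cdot\rangle$ for the mean under the standard exponential law, we have
\begin{equation}\label{eq:uv}
\langle u\rangle=\langle v\rangle=1,\qquad\langle uv\rangle=1-\kappa,\qquad\langle v^2\rangle=2-2\kappa .
\end{equation}

\subsection{Tail estimates}

The following is a routine Gaussian tail calculation.

\begin{lemma}\label{lem:gauss}
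Suppose $\rho=\rho(n)$ converges to a point of $(0,1)$. Then
\[
np\sim\frac{\Gamma(\gamma)^2}{\sqrt{1-\rho^2}}\Bigl(\frac{n^2}{4\pi\log n}\Bigr)^{\rho/(1+\rho)},\qquad q=O(p\log^2n),\qquad\theta=\theta'\sim\kappa p .
\]
Moreover, $g(x/n\mid y/n)\sim p\,u(y)v(x)$ for fixed $x,y>0$, and $g(x/n\mid y/n)\le3p\,u(y)v(x)$ for $0<x,y\le nt$.
\end{lemma}

\begin{proof}
Define $a,b$ by $1-\Phi(a)=x/n$ and $1-\Phi(b)=y/n$. The density of $\mu$ at $(x/n,y/n)$ is
\[
\frac1{\sqrt{1-\rho^2}}\exp\Bigl((1-\gamma)\frac{a^2+b^2}2-\frac{\rho(a-b)^2}{2(1-\rho^2)}\Bigr).
\]
Uniformly for $x\le nt$, Mills' ratio gives $e^{a^2/2}\sim n/(xa\sqrt{2\pi})$ and $a\ge(1-o(1))\sqrt{2\log n}$. For fixed $x,y$, we have $a\sim\sqrt{2\log n}$ and $a-b\to0$. Set
\[
L_n=(1-\rho^2)^{-1/2}\bigl(n^2/(4\pi\log n)\bigr)^{1-\gamma}.
\]
The density is then asymptotic to $L_n(xy)^{\gamma-1}$ for fixed $x,y$, and at most twice this for $x,y\le nt$.

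We have $np=n^2\int(1-x)^{n-1}(1-y)^{n-1}d\mu$, and the region outside $[0,t]^2$ contributes $O(n^{-5})$. Dominated convergence gives $np\sim\Gamma(\gamma)^2L_n$. Integrating the density gives the claims about $q$ and $g$. Dominated convergence also gives $h(x/n)\sim p\,v(x)$ and $\E h(X)^2\sim p^2\langle v^2\rangle$, with heights above $t$ again contributing $O(n^{-5})$. By \eqref{eq:uv}, $\theta\sim\kappa p$.
\end{proof}

\subsection{The first threshold}

\begin{theorem}\label{thm:half}
In a Gaussian game with fixed correlation, $\Delta_0\to0$ if $-1\le\rho\le1/2$, and $\Delta_0\to1$ if $1/2<\rho\le1$. If
\[
\rho=\frac12+\frac{\frac38\log\log n+\lambda}{\log n}
\]
with $\lambda\in\mathbb R$ fixed, then $\Delta_0\to2\Phi(Ce^{4\lambda/3})-1$, where
\[
C=\Bigl(1-\frac{\Gamma(7/3)}{2\,\Gamma(5/3)^2}\Bigr)\frac{\Gamma(2/3)^3}{3^{3/4}\sqrt\pi}\approx0.166 .
\]
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:zero}. If $\rho<1/2$, then $nq^3\to0$. For $1/2\le\rho<1$ and in the window, Lemma \ref{lem:gauss} gives $\sigma^2\sim2\kappa^2np^3$.

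For $\rho=1/2$ and in the window, $q=\tO(n^{-1/3})$, so Part 1 applies. At $\rho=1/2$ we get $\sigma^2=O(1/\log n)$. In the window, $\rho/(1+\rho)=\frac13+\frac49(\rho-\frac12)+o(1/\log n)$, whence
\[
np\sim\frac{2\,\Gamma(2/3)^2}{\sqrt3\,(4\pi)^{1/3}}\,e^{8\lambda/9}n^{2/3}
\qquad\text{and}\qquad\frac\sigma2\to Ce^{4\lambda/3}.
\]

For $1/2<\rho<1$, $\sigma$ grows like a power of $n$, and Part 2 applies. It also applies at $\rho=1$. There $h(x)=1-(1-x)^n$, so $h(X)$ is asymptotically uniform, $p\to1/2$ and $\theta\to1/6$.
\end{proof}

\subsection{The higher thresholds}

\begin{theorem}\label{thm:stairs}
Fix $k\ge1$ and let $\rho_k=(2k+1)/(2k+3)$. In a Gaussian game with fixed correlation, $\Delta_k\to0$ if $-1\le\rho<\rho_k$, and $\Delta_k\to1$ if $\rho_k<\rho<1$.
\end{theorem}

\begin{proof}
The inequality $\rho<\rho_k$ is equivalent to $1-\rho>(1+\rho)/(2k+2)$. The first claim thus follows from Theorem \ref{thm:suff} and the estimates of $q$ above.

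Let $\rho_k<\rho<1$. Then $p^{k+1}\sqrt n\to\infty$, and $q=\tO(p)$ is at most $n^{-\delta}$ for some $\delta>0$. Take $K>k$ in Proposition \ref{prop:exp}. We find a local move that preserves the $k$-census, changes the log-probability by order $p^{k+1}$, and is available in linearly many places.

\medskip\noindent\textbf{Step 1: the weight of a fork.}
The \emph{fork} $H_*$ consists of a directed path with arcs $e_1,\dots,e_k$, starting at a row, and an arc $e_{k+1}$ from a new vertex into the last vertex of the path. It touches no equilibrium. Only consecutive arcs in this list share a vertex.

Rescaled by $n$, the density of $\nu$ tends to $e^{-x}$ and is at most $2e^{-x}$. Also $g'=g$ and $t=o(p)$. By \eqref{eq:xi}, Lemma \ref{lem:gauss} and \eqref{eq:uv}, every $B\subseteq\{1,\dots,k+1\}$ satisfies
\[
(-p)^{-|B|}\,\E\prod_{i\in B}\xi_{e_i}\longrightarrow\prod_{i:\ i,\,i+1\in B}(1+\lambda_i),
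\]
where $\lambda_i=-\kappa$ for $i<k$ and $\lambda_k=1-2\kappa$. Dominated convergence applies because each height occurs at most once as an argument of $u$.

Expanding the right side gives a sum over the partitions of $B$ into intervals. Comparing with the moment--cumulant formula shows that the limiting joint cumulant of all $k+1$ variables is $\prod_{i\le k}\lambda_i$. By \eqref{eq:cum}, uniformly over those $m$ for which a fork can occur,
\begin{equation}\label{eq:fork}
w_m(H_*)\sim2\eta,\qquad\text{where}\quad\eta=\tfrac12\kappa^{k-1}(1-2\kappa)\,p^{k+1}>0 .
\end{equation}

\medskip\noindent\textbf{Step 2: moving a leaf.}
A \emph{leaf} is a row of in-degree zero. Follow the arcs from a column $z_1$ to obtain $z_1\to z_2\to\dots\to z_{k+1}$. Call $z_1$ a \emph{slot} if
\begin{itemize}
\item $z_1,\dots,z_{k+1}$ are distinct and lie outside the equilibria;
\item $z_1$ receives at most one arc from a leaf, and $z_2,\dots,z_k$ receive none;
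\item apart from arcs of this path and arcs from leaves, either no arc enters $\{z_1,\dots,z_k\}$, or exactly one does and it enters $z_k$.
\end{itemize}
The slot is \emph{plain} in the first case and \emph{forked} in the second. It is \emph{occupied} if a leaf points to it. A \emph{move} redirects a leaf from an occupied slot to an empty one.

A move preserves the equilibria, the set of leaves, and all arcs not leaving leaves. If $k\ge2$, a slot receives arcs only from leaves, so it is never among the vertices $z_2,\dots,z_k$ that follow a column. Hence a move preserves the set of slots and their types. It preserves tameness, since slots have in-degree at most $2$.

Consider the connected sets of at most $k+1$ arcs that contain the arc of a leaf at a slot. They are one directed path of each length and, if the slot is forked, one fork. So moves preserve the $k$-census. A move from a plain to a forked slot raises $N_{H_*}$ by one, and changes no other connected count of size $k+1$.

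By Lemma \ref{lem:counts}, the disconnected counts of size at most $k$ are unchanged as well. By the same lemma and \eqref{eq:w}, all remaining terms of \eqref{eq:exp} change by $\tO(q^{k+2})+O(1/n)=o(\eta)$. So \eqref{eq:fork} shows that, for tame $D$,
\begin{equation}\label{eq:move}
P_*(D')\ge e^\eta P_*(D)\quad\text{if a plain-to-forked move takes $D$ to $D'$.}
\end{equation}

\medskip\noindent\textbf{Step 3: there are many slots.}
There are four kinds of slots: plain or forked, and empty or occupied. The kind of a column is determined by a ball of bounded radius around it, so the number of slots of each kind is $\tO(1)$-Lipschitz.

In a uniform digraph, any fixed number of vertices following a given column are whp distinct. The numbers of further arcs entering them, and the in-degrees of the tails of these arcs, converge to independent Poisson variables with mean $1$. Thus each kind has positive limiting probability. Apply Lemma \ref{lem:conc} to the independent game. For some $c>0$, the proportion of $D\in\Omega_n$ that are tame and have fewer than $cn$ slots of some kind is at most $\exp(-n^{1-o(1)})$.

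In the Gaussian game, $N\le n^{1-\delta/2}$ whp. For digraphs with so few equilibria, \eqref{eq:crude} gives $P_*(D)\le n^{-2n}\exp(n^{1-\delta/3})$. Therefore $\D$ has at least $cn$ slots of each kind whp.

\medskip\noindent\textbf{Step 4: a test.}
Partition the tame digraphs into orbits under moves. The numbers $a$, $b$ and $d$ of forked, plain and occupied slots are constant on an orbit. Call the orbit \emph{rich} if $a,b,d,a+b-d\ge cn$. By Step 3, $\D$ lies in a rich orbit whp. As there is an empty slot, such an orbit contains every placement of the $d$ leaves on distinct slots.

Let $Y$ be the number of occupied forked slots. Under the uniform law on a rich orbit, $Y$ is hypergeometric, with mean $\bar y=ad/(a+b)$ and variance at most $n$. Let $\pi(y)$ be the $P_*$-mass of the part of the orbit where $Y=y$. Counting plain-to-forked moves in two ways and using \eqref{eq:move},
\[
\pi(y+1)\ge e^\eta\,\frac{(a-y)(d-y)}{(y+1)(b-d+y+1)}\,\pi(y).
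\]
The fraction decreases in $y$. We have $(a-\bar y)(d-\bar y)=\bar y(b-d+\bar y)$, and all four factors are of order $n$. Put $s=\lfloor\eps\eta n\rfloor$, with $\eps=\eps(c)>0$ small. The fraction is then at least $e^{-\eta/2}$ for every possible $y\le\bar y+2s$. So $\pi(y)\le e^{-\eta s/2}\pi(y+s)$ for $y\le\bar y+s$. Since $\eta^2n\to\infty$, the event $Y\le\bar y+s$ carries a fraction at most $e^{-\eta s/2}=o(1)$ of the mass of the orbit.

Thus whp $\D$ lies in a rich orbit and has $Y>\bar y+s$. The law of $\D^{(k)}$ is constant on orbits, so by Chebyshev's inequality it gives this event probability at most $n/s^2\to0$. Hence $\Delta_k\to1$.
\end{proof}

\section{Random zero-sum, antisymmetric and common-interest games}\label{sec:classes}

We return to the classes of \cite{KLZ}. Here $\bm A$ has i.i.d.\ entries with any continuous law.

\subsection{Zero-sum and antisymmetric games}

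The next two results explain why these games have the same limiting cycle structure as independent games, apart from the absence of equilibria in the zero-sum case.

\begin{theorem}\label{thm:zs}
If $\bm B=-\bm A$, then $\D$ is within $o(1)$ in total variation of the digraph of an independent game conditioned to have no pure equilibrium.
\end{theorem}

\begin{proof}
We have $V=1-U$, so $q=nt^2$, and $\Delta_0\to0$ by Theorem \ref{thm:zero}. Also $\E N=n^2\int_0^1(x(1-x))^{n-1}dx\le n^24^{1-n}$, so $N=0$ whp.
\end{proof}

In an antisymmetric game, $r_i$ and $c_i$ never have best responses with the same index. This disappears if we forget which column corresponds to which row.

\begin{theorem}\label{thm:anti}
Let $n\ge2$ and $\bm B=-\bm A^{\mathsf T}$. After a uniformly random relabelling of its columns, $\D$ is within $\sqrt{3/(2n)}$ in total variation of the uniform law on $\Omega_n$.
\end{theorem}

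\begin{proof}
Describe a digraph by its two maps, $f$ on the rows and $f'$ on the columns. Before relabelling, $f(i)$ and $f'(i)$ are the positions of the minimum and maximum in column $i$ of $\bm A$. So $(f,f')$ is uniform subject to $f(i)\ne f'(i)$ for all $i$. After relabelling, its density with respect to the uniform law is
\[
L(f,f')=(1-1/n)^{-n}\,\P_\pi\bigl(f'(j)\ne\pi f\pi(j)\text{ for all }j\bigr),
\]
where $\pi$ is a uniform permutation. Let $\tau$ be an independent copy of $\pi$, let $f$ be uniform, and let $J$ count the $j$ with $\pi f\pi(j)=\tau f\tau(j)$. Separating the case $\pi(j)=\tau(j)$ shows that $\E J\le2$. Averaging over uniform $f'$ first,
\[
\E L^2=\frac{\E\bigl[(1-2/n)^{n-J}(1-1/n)^J\bigr]}{(1-1/n)^{2n}}\le\E(1-1/n)^{-J}\le\E4^{J/n}\le1+\frac{3\,\E J}n\le1+\frac6n .
\]
The distance is $\frac12\E|L-1|\le\frac12\sqrt{6/n}$.
\end{proof}

\subsection{Common-interest games}

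In the model of \cite{MQS}, each cell has $b_{ij}=a_{ij}$ with probability $\alpha$, and otherwise $b_{ij}$ is an independent copy of $a_{ij}$. Common-interest games are the case $\alpha=1$.

\begin{theorem}
In this model, if $\alpha n^{1/3}\to\lambda\in[0,\infty]$, then $\Delta_0\to2\Phi(\lambda^{3/2}/12)-1$.
\end{theorem}

\begin{proof}
Here $h(x)=\alpha(1-(1-x)^n)+(1-\alpha)x$ and $q=\tO(\alpha+1/n)$. If $\alpha\le n^{-1/2}$, then $nq^3\to0$. Otherwise $p\sim\alpha/2$ and $\E h(X)^2\sim\alpha^2/3$, so $\theta=\theta'\sim\alpha/6$ and $\sigma^2\sim n\alpha^3/36$. Apply Part 1 of Theorem \ref{thm:zero} when $\alpha\le n^{-3/10}$, and Part 2 when $\alpha>n^{-3/10}$.
\end{proof}

\section{Concluding remarks}

For Gaussian games with $\rho\le1/2$, every question about the limiting distribution of cycles, basins or convergence times reduces to the same question for an independent game with a prescribed number of equilibria. For each fixed $\rho<1$, a finite census plays the same role among tame digraphs, and the size it needs tends to infinity as $\rho\to1$. We leave three questions open.

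\begin{enumerate}
\item \textit{The higher critical windows.} For $k\ge1$ our estimates lose powers of $\log n$, and Theorem \ref{thm:stairs} does not cover $\rho=\rho_k$. Does $\Delta_k$ have a limiting profile there, as $\Delta_0$ does?
\item \textit{Large stars.} For which $k$ and $\rho$ can tameness be removed from the definition of $k$-equivalence?
\item \textit{Other laws.} The proof that each threshold is sharp uses the Gaussian tail to show that the fork has nonzero weight. Which joint laws have enough cancellation to skip a threshold?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{B} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CW} D. Ch\'etelat and M. T. Wells. The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47 (2019). arXiv:1705.03510.
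\bibitem{GK} C. Gruber and H. Kunz. General properties of polymer systems. \emph{Comm. Math. Phys.} 22 (1971), 133--161.
\bibitem{J} J. Jaworski. A random bipartite mapping. \emph{Ann. Discrete Math.} 28 (1985), 137--158.
\bibitem{KLZ} G. N. Karelas, G. Lugosi and R.-R. Zhang. Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153, 2026.
\bibitem{K} W. L. Kocay. Some new methods in reconstruction theory. In \emph{Combinatorial Mathematics IX}, Lecture Notes in Math. 952, Springer, 1982.
\bibitem{MQS} H. A. Mimun, M. Quattropani and M. Scarsini. Best-response dynamics in two-person random games with correlated payoffs. \emph{Games Econom. Behav.} 145 (2024). arXiv:2209.12967.
\bibitem{PHF} M. Pangallo, T. Heinrich and J. D. Farmer. Best reply structure and equilibrium convergence in generic games. \emph{Science Advances} 5 (2019). arXiv:1704.05276.
\bibitem{PR} V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.} 46 (2017), 1893--1919.
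\bibitem{Po} I. Y. Powers. Limiting distributions of the number of pure strategy Nash equilibria in $N$-person games. \emph{Internat. J. Game Theory} 19 (1990), 277--286.
\bibitem{RS} Y. Rinott and M. Scarsini. On the number of pure strategy Nash equilibria in random games. \emph{Games Econom. Behav.} 33 (2000), 274--293.
\end{thebibliography}

\end{document}
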